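# A Short Derivation of the Randomize-then-Optimize Density for Nonlinear Hierarchical Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** To correct the output of an optimization-based sampler towards a Bayesian posterior, one needs the density of that output. For the scalable randomize-then-optimize (RTO) method with hyperparameters, the density and the importance weight are given by Theorem 3.1 of Bardsley and Cui [2]. We prove this theorem by a single change of variables in the original parameter space. The proof needs no whitening, polar decomposition, Sylvester identity or function space analysis. It also covers invertible RTO maps with critical points, which the statement allows but the earlier proof does not treat. The Cauchy–Schwarz inequality then shows that the weight is bounded whenever the Jacobian determinant is bounded away from zero. A scalar example shows that invertibility alone does not give the finite second moment asserted in [2].

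**Key words.** inverse problems, hierarchical Bayes, randomize-then-optimize, importance sampling, triangular maps

## 1. Introduction

The Bayesian solution of an inverse problem is a probability distribution over the model parameters [12], and for a nonlinear forward model it can rarely be sampled directly. The randomize-then-optimize (RTO) method [4] generates approximate samples by solving a nonlinear equation with a Gaussian right-hand side. Among its extensions, [13] treated $l_1$-type priors, [3] reduced the equation to a low-dimensional subspace, and [2] combined RTO with Gibbs and pseudo-marginal [1] updates to estimate hyperparameters. The samplers in [2] rest on Theorem 3.1 of that paper, which gives the RTO density, gives the ratio of the unnormalized posterior to this density, and states that the ratio is positive.

The existing proof is spread over three papers. It starts from the density of [4], which is written in terms of an orthonormal basis of an $n$-dimensional subspace of $\mathbb R^{n+m}$, for $n$ parameters and $m$ observations. Proposition 3 of [3] finds such a basis by a polar decomposition, computes it from the inverse square root of the Gauss–Newton Hessian, and reduces the Jacobian determinant by Sylvester's identity. Finally, [2] invokes this proposition and Theorem 8 of [3], from the function space analysis of RTO, and transfers the formulas through whitening transforms.

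In this work, we replace these steps with one observation. The RTO map changes one component of a splitting that is orthogonal for the prior precision, and it fixes the other. The fixed component therefore drops out of both the determinant and the ratio of Gaussian densities. The splitting is due to Bardsley, Cui, Marzouk and Wang [3], who use it to solve the RTO equation and to prove absolute continuity on function space. Theirs is the closest earlier argument. The use of triangular maps to compute densities is also standard [6, 7], and the resulting density relative to the prior is a finite-rank instance of Ramer's formula [10]. Our contribution is to obtain the whole theorem directly from this structure, including the sign of the determinant.

Section 2 fixes the notation. Section 3 proves the theorem and bounds the weight. Sections 4 and 5 give two examples on the role of the hypotheses, and Section 6 closes with a discussion. Statement numbers and comments concerning [2, 3] refer to the arXiv versions.

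## 2. Hierarchical Bayesian setting

For a symmetric positive definite matrix $A$, we write $\|v\|_A^2=v^\top Av$. The hyperparameters $\lambda>0$, $\delta>0$ and $\gamma$ are arbitrary but fixed, and we omit them from the arguments of all functions.

### 2.1. Prior and likelihood

The parameter $u\in\mathbb R^n$ has a Gaussian prior with mean $\bar u$ and precision matrix $A=\delta P_\gamma$. Its density is $p_0(u)=\varphi(u-\bar u)$, where

$$
\varphi(\zeta)=(2\pi)^{-\frac n2}\,\delta^{\frac n2}\det(P_\gamma)^{\frac12}\exp\Big(-\frac\delta2\|\zeta\|^2_{P_\gamma}\Big)
$$

is the density of $\mathcal N(0,A^{-1})$. The data $y\in\mathbb R^m$ are the output of a forward model $F:\mathbb R^n\to\mathbb R^m$ plus centered Gaussian noise with covariance $\Gamma=\lambda^{-1}\Sigma$. The likelihood is

$$
\mathcal L(y|u)=c\,\exp\Big(-\frac\lambda2\|F(u)-y\|^2_{\Sigma^{-1}}\Big),\qquad c=(2\pi)^{-\frac m2}\lambda^{\frac m2}\det(\Sigma)^{-\frac12}.
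$$

**Assumption 2.1.** The map $F$ is of class $C^1$. We write $J(u)=\nabla F(u)$.

Assumption 2.5 of [2] also requires $|F(u)|\le\exp(K(\epsilon)+\epsilon\|u\|^2)$ for every $\epsilon>0$. Our proofs do not use this condition, and our examples satisfy it.

### 2.2. Conditional posterior

The unnormalized conditional posterior density is $f(u)=\mathcal L(y|u)\,p_0(u)$, which is positive everywhere. Its integral $Z\in(0,c]$ is the marginal likelihood of the hyperparameters.

## 3. Randomize-then-optimize

We first recall the RTO map of [2, 3], then derive its density and weight, and finally consider the moments of the weight.

### 3.1. The coupling equation

Choose a reference parameter $u_*$, and let $r$ be the rank of $J(u_*)$. The method is defined through the compact generalized SVD

$$
\Gamma^{-1}J(u_*)A^{-1}=YSX^\top,\qquad X^\top AX=I_r,\qquad Y^\top\Gamma Y=I_r, \tag{3.1}
$$

with $X\in\mathbb R^{n\times r}$, $Y\in\mathbb R^{m\times r}$ and $S=\operatorname{diag}(s_1,\dots,s_r)$. In particular, $Y^\top J(u_*)X=S$.

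Let $W=\ker(X^\top A)$ be the $A$-orthogonal complement of the range of $X$, denoted by $\mathrm{kernel}(X)$ in [2]. Every parameter has a unique decomposition

$$
u-\bar u=Xu_r+u_\perp,\qquad u_r\in\mathbb R^r,\quad u_\perp\in W. \tag{3.2}
$$

The RTO map is

$$
T(u)=X\,\Theta(u_r;u_\perp)+u_\perp, \tag{3.3}
$$

where

$$
\Theta(u_r;u_\perp)=(S^2+I_r)^{-\frac12}\Big(u_r+SY^\top\big(F(\bar u+Xu_r+u_\perp)-y\big)\Big).
$$

An RTO sample is a solution of the coupling equation

$$
T(u)=\zeta,\qquad \zeta\sim\mathcal N(0,A^{-1}). \tag{3.4}
$$

By the chain rule,

$$
D(u):=\det\nabla_{u_r}\Theta(u_r;u_\perp)=\frac{\det\big(I_r+SY^\top J(u)X\big)}{\det(S^2+I_r)^{\frac12}},\qquad\text{so}\qquad D(u_*)=\det(S^2+I_r)^{\frac12}>0. \tag{3.5}
$$

### 3.2. RTO density and weight

We use two textbook facts. The second is needed only if $D$ has zeros.

**(F1) Change of variables** [11, Theorem 7.26]. If $T:\mathbb R^n\to\mathbb R^n$ is a $C^1$ bijection, possibly with critical points, then $\int g(\zeta)\,d\zeta=\int g(T(u))\,|\det\nabla T(u)|\,du$ for every Borel function $g\ge0$.

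**(F2) Homotopy invariance of the degree** [5, Chapter 1]. Let $H:[0,1]\times\mathbb R^n\to\mathbb R^n$ be continuous, with $H(s,v)\ne0$ whenever $v\ne0$. If $H(0,\cdot)$ and $H(1,\cdot)$ are linear, then their determinants have the same sign.

**Theorem 3.1** ([2, Theorem 3.1]). *Let Assumption 2.1 hold, and suppose that $u_r\mapsto\Theta(u_r;u_\perp)$ is a bijection of $\mathbb R^r$ for every $u_\perp\in W$. Then (3.4) has a unique solution, whose normalized density is*

$$
p_{\rm RTO}(u)=(2\pi)^{-\frac n2}\delta^{\frac n2}\det(P_\gamma)^{\frac12}\det\big(\nabla T(u)\big)\exp\Big(-\frac\delta2\|T(u)\|_{P_\gamma}^2\Big). \tag{3.6}
$$

*The weight $w=f/p_{\rm RTO}$ is*

$$
w(u)=\frac{\lambda^{\frac m2}\det(\Sigma)^{-\frac12}\det(S^2+I_r)^{\frac12}}{(2\pi)^{\frac m2}\det\big(I_r+SY^\top J(u)X\big)}\exp\Big(-\frac\lambda2\|F(u)-y\|^2_{\Sigma^{-1}}-\frac12\|u_r\|^2+\frac12\|\Theta(u_r;u_\perp)\|^2\Big). \tag{3.7}
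$$

*It is positive at every $u$, and hence almost surely under the prior.*

At a zero of $D$, both sides of (3.7) are read as $+\infty$. There are no such points if the maps $\Theta(\cdot\,;u_\perp)$ are diffeomorphisms.

*Proof.* **1. Triangular form.** Identify $\mathbb R^r\times W$ with $\mathbb R^n$ through the linear isomorphism $(a,z)\mapsto Xa+z$, and note that $\|Xa+z\|_A^2=\|a\|^2+\|z\|_A^2$. In these coordinates, (3.2) and (3.3) read

$$
u-\bar u=(u_r,\,u_\perp),\qquad T(u)=\big(\Theta(u_r;u_\perp),\,u_\perp\big).
$$

Thus $T$ is a $C^1$ bijection, its Jacobian is block triangular with diagonal blocks $\nabla_{u_r}\Theta$ and the identity, and $\|u_\perp\|_A^2$ cancels in $\|T(u)\|_A^2-\|u-\bar u\|_A^2$. Hence

$$
\det\nabla T(u)=D(u),\qquad \frac{p_0(u)}{\varphi(T(u))}=\exp\Big(-\frac12\|u_r\|^2+\frac12\|\Theta(u_r;u_\perp)\|^2\Big). \tag{3.8}
$$

**2. Sign.** We claim that $D\ge0$. If $D$ has no zeros, this follows from $D(u_*)>0$ and continuity. In general, take any $u$ with $D(u)\neq0$, put $x_s=(1-s)u_*+su$ and $t_s=s(1-s)$, and define the continuous map

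$$
H(s,v)=\int_0^1\nabla T(x_s+\tau t_sv)\,v\,d\tau .
$$

At $s=0$ and $s=1$, it gives the invertible linear maps $\nabla T(u_*)$ and $\nabla T(u)$. For $0<s<1$, it equals $\big(T(x_s+t_sv)-T(x_s)\big)/t_s$, which is nonzero for $v\ne0$ because $T$ is injective. By (F2), $D(u)$ has the sign of $D(u_*)$.

**3. Change of variables.** The inverse $T^{-1}$ is Borel, since $T$ maps closed sets to countable unions of compact sets. For a Borel set $B$, applying (F1) to $g=(\mathbf 1_B\circ T^{-1})\,\varphi$ gives

$$
\mathbb P\big(T^{-1}(\zeta)\in B\big)=\int_B\varphi(T(u))\,D(u)\,du,
$$

which is (3.6). Therefore

$$
w(u)=\frac{\mathcal L(y|u)}{D(u)}\cdot\frac{p_0(u)}{\varphi(T(u))}>0,
$$

and substituting (3.5) and (3.8) gives (3.7). ∎

**Remark 3.2.** The proof in [2] passes from a $C^1$ bijection to a diffeomorphism, an implication that fails in general (see Section 4). If "invertible" in [2] is taken to mean "diffeomorphic", then Step 2 ends after its second sentence and (F1) is the only result we cite. The rest of Step 2 establishes the theorem under its literal hypothesis. It adapts the classical deformation of a map to its derivative through difference quotients [8, Section 6]. A sign argument is needed only because (3.6) and (3.7), unlike the formulas in [3, Proposition 3], carry no absolute values.

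### 3.3. Moments of the weight

Proposition 3.3 of [2] asserts that $\mathbb E_{p_{\rm RTO}}[w^2]<\infty$ under the hypotheses of Theorem 3.1. Its proof infers $\sup_u 1/D(u)<\infty$ from invertibility, and then controls an exponent by completing a square with matrix coefficients. Section 4 shows that both this inference and the assertion can fail. When the bound on $1/D$ is assumed, a shorter argument gives a stronger conclusion.

**Proposition 3.3.** *Under the hypotheses of Theorem 3.1, $w(u)\le c/D(u)$ for every $u$. Consequently,*

$$
\mathbb E_{p_{\rm RTO}}[w^2]\le c\int_{\{D>0\}}\frac{f(u)}{D(u)}\,du .
$$

*If $D\ge d$ for a constant $d>0$, then $w\le c/d$ and $\mathbb E_{p_{\rm RTO}}[w^k]\le Z\,(c/d)^{k-1}$ for all $k\ge1$.*

*Proof.* The exponent in (3.7) is nonpositive by the Cauchy–Schwarz inequality. The computation is in Appendix A.1. ∎

The sign of the exponent is also implicit in the form of the weight used in [4] and [3, equation (8)], where it expresses the fact that an orthogonal projection does not increase length.

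## 4. Example 1: a weight with infinite variance

Take $n=m=1$, $\lambda=\delta=P_\gamma=\Sigma=1$ and $\bar u=y=0$. Suppose that $F(0)=0$ and $F'(0)=1$. Then $u_*=0$ is the unique maximizer of $f$, and (3.1) holds with $X=Y=S=1$. This gives

$$
T(u)=\Theta(u)=\frac{u+F(u)}{\sqrt2},\qquad D(u)=\frac{1+F'(u)}{\sqrt2}. \tag{4.1}
$$

For $\kappa\in\{0,1\}$, consider

$$
F(u)=\sin u+\kappa\int_0^ut^2e^{-t^4}\,dt,\qquad\text{so that}\qquad \sqrt2\,D(u)=1+\cos u+\kappa u^2e^{-u^4}. \tag{4.2}
$$

Both forward models are analytic and bounded, with bounded derivative. In both cases $T$ is a strictly increasing bijection of $\mathbb R$, so the hypotheses of [2, Theorem 3.1] hold. For $\kappa=0$ we have $D(\pi)=0$, and $T$ is not a diffeomorphism. For $\kappa=1$ we have $D>0$, and $T$ is a diffeomorphism.

Appendix A.2 shows that $\mathbb E_{p_{\rm RTO}}[w^2]=\infty$ in both cases. Thus [2, Proposition 3.3] needs an additional hypothesis under either meaning of "invertible".

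## 5. Example 2: a critical set of positive measure

Keep the scalar setting of (4.1). Let $E\subset[1,2]$ be a closed, nowhere dense set of positive Lebesgue measure with $1\in E$, and put

$$
F(u)=-u+2\int_0^u\operatorname{dist}(t,E)\,dt .
$$

This model is $C^1$, grows quadratically, and satisfies $F(0)=0$ and $F'(0)=1$. The derivative $T'(u)=D(u)=\sqrt2\operatorname{dist}(u,E)$ is positive on a dense open set and tends to infinity with $|u|$. Hence $T$ is a bijection.

Here $w=+\infty$ on $E$, which has positive prior probability. Under the bijection hypothesis, therefore, "positive" in Theorem 3.1 cannot be strengthened to "positive and finite almost surely under the prior".

## 6. Discussion

We obtained the RTO density and weight from the block triangular form of the RTO map, without lifting the problem to $\mathbb R^{n+m}$. The arguments use (3.1) only through the two orthogonality relations and the identity $Y^\top J(u_*)X=S$. They therefore apply unchanged to the truncated SVD considered in [3].

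The examples separate three conditions that matter when RTO is used in importance sampling (see [9, Chapter 9] for background). Bijectivity suffices for the formulas (3.6) and (3.7). Since $\mathbb E_{p_{\rm RTO}}[w]=\int_{\{D>0\}}f$, the weight is an unbiased estimator of $Z$ exactly when $D>0$ almost everywhere. A positive lower bound on $D$ makes the weight bounded, and hence gives a central limit theorem for its sample mean. We have not examined the trust-region and Poisson extensions in [2].

## Appendix A. Estimates for Sections 3 and 4

### A.1. Proof of Proposition 3.3

Put $e=F(u)-y$, $a=u_r$ and $b=Y^\top e$. The Cauchy–Schwarz inequality in $\mathbb R^2$ gives

$$
\Theta_i^2=\frac{(a_i+s_ib_i)^2}{1+s_i^2}\le a_i^2+b_i^2,\qquad i=1,\dots,r.
$$

Since $\Gamma^{1/2}Y$ has orthonormal columns and $b=(\Gamma^{1/2}Y)^\top\Gamma^{-1/2}e$, we have $\|b\|^2\le\lambda\|e\|^2_{\Sigma^{-1}}$. Summing over $i$ shows that the exponent in (3.7) is nonpositive, so $w\le c/D$. The moment bounds follow from $\mathbb E_{p_{\rm RTO}}[w^k]=\int_{\{D>0\}}w^{k-1}f\,du$. ∎

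### A.2. The second moment in Example 1

Since $F$ and $\varphi$ are bounded, there is a constant $C>0$ such that

$$
\mathbb E_{p_{\rm RTO}}[w^2]=\int_{\{D>0\}}\frac{f(u)^2}{\varphi(T(u))\,D(u)}\,du\ \ge\ C\int_{\{D>0\}}\frac{e^{-u^2}}{D(u)}\,du .
$$

Let $x$ be a positive odd multiple of $\pi$, and put $h=e^{-x^4/2}<1$. For $x<u<x+h$,

$$
0<1+\cos u\le \frac{h^2}{2},\qquad u^2e^{-u^4}\le(x+1)^2h^2 .
$$

By (4.2), $0<D(u)\le2(x+1)^2h^2$ on this interval. Restricting the integral to the interval gives

$$
\mathbb E_{p_{\rm RTO}}[w^2]\ \ge\ \frac{C\,\exp\big(x^4/2-(x+1)^2\big)}{2(x+1)^2}.
$$

The right-hand side tends to infinity with $x$, so the second moment is infinite. ∎
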